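# One Majority Vote Suffices for Robust Learning with Uncertain Perturbation Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Lechner, Pathak and Urner showed that a class of finite VC-dimension $d$ is robustly learnable even when the perturbation type is only known to lie in a totally ordered family. We give a short proof of their theorem, with the optimal sample complexity $O((d+\log(1/\delta))/\epsilon)$. The learner takes a single majority vote over all subsamples containing a third of the data. The original proof rests on boosting and sample compression, and the recent bagging proofs for a known perturbation type rest on a martingale analysis of sample prefixes. We need neither. We keep a counting lemma of Hanneke and Shaeiri, prove it in one display, and finish by applying Jensen's inequality to an ordinary hold-out estimate. The same argument gives the agnostic theorem for learners with a perfect attack oracle, also at the optimal rate.

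## 1 Introduction

A robust classifier has to label a test instance correctly after an adversary has modified it. At training time one rarely knows which modifications the adversary can make. One might know that they form a ball in some norm, for example, without knowing the radius. Lechner et al. [2023a] model this by giving the learner a class $\mathcal U$ of perturbation types that contains the true one. Their main theorem says that if $\mathcal U$ is totally ordered, then every class of VC-dimension $d$ is learnable in the realizable case from $O(d2^d\log(1/\delta)/\epsilon)$ examples. They deduce an agnostic version for learners that may query an attack oracle.

In this work we prove both statements by comparing a vote with its cross-validation error, and we use two observations. First, averaged over *all* splits into training and hold-out data, the hold-out error of a vote is small for *every* realizable sample. This is a counting statement. Second, by convexity, an average of hold-out estimates obeys the same Chernoff bound as a single hold-out estimate, however much the splits overlap. Together these give a high-probability guarantee.

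### 1.1 Related work

The proof of Lechner et al. [2023a] adapts the compression scheme of Montasser et al. [2019]. That scheme inflates and discretizes the sample, runs boosting, sparsifies the resulting vote using the dual VC-dimension, and invokes a generalization bound for compression. The adaptation also needs maximally robust hypotheses, which come from a closure construction of Lechner et al. [2023b].

For a known perturbation type, Montasser [2026] and Hanneke and Shaeiri [2026] recently obtained the optimal realizable rate by bagging [Breiman, 1996]. Both fix one perturbation per example in order to bound the leave-one-out error of a vote. Montasser uses a second-moment bound for consistent rules, while Hanneke and Shaeiri count error patterns directly. To reach high probability, both aggregate the votes built on many prefixes of the sample and appeal to the argument of Aden-Ali et al. [2023], which combines a forward and a reverse martingale inequality. The shortest earlier route to the theorem that we know is to run the proof of Hanneke and Shaeiri with maximally robust voters.

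Our contribution is to remove the second half of that route. We use no prefixes, no second layer of voting, no martingales and no leave-one-out-to-PAC theorem, and we lose nothing in the rate. The usual alternative, repeating a learner on independent blocks, would also need a second vote and would multiply $d$ by $\log(1/\delta)$.

Several ingredients are borrowed. Lemma 1 is a topological form of the closure construction of Lechner et al. [2023a,b]. Lemma 2 is the counting lemma of Hanneke and Shaeiri for subsamples of fixed size, with their two counting steps merged. Lemma 3 is the convexity device of Hoeffding [1963, Section 5], whose relevance to cross-validation and subsample bagging is known [Blum et al., 1999, Cornec, 2010]. What is new, to our knowledge, is that this device and a worst-case leave-one-out bound already give optimal PAC bounds.

In the agnostic case we follow Hanneke and Shaeiri for the leave-one-out estimate and for learning a threshold (see also Mathiasen et al. [2026]). We follow Lechner et al. [2023a] in using the oracle for binary search, although our queries are different.

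### 1.2 Overview of results

Section 2 fixes the model. In Section 3 we prove the realizable theorem (Theorem 1). Apart from elementary probability, the proof uses only Sauer's lemma and the compactness of $\{0,1\}^{\mathcal X}$. In Section 4 we prove the agnostic theorem (Theorem 2), for which we also use the textbook VC bounds for the non-robust loss.

These results imply Theorems 1 and 2 of Lechner et al. [2023a]. In each, the factor $d2^d\log(1/\delta)$ improves to $d+\log(1/\delta)$.

## 2 Setup

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC-dimension $d$, where $1\le d<\infty$. (If $d=0$, the learner can output the only hypothesis.) A *perturbation type* is a map $u:\mathcal X\to2^{\mathcal X}$ with $x\in u(x)$ for all $x$. Its *adversarial loss* is
$$\ell^u(h,x,y)=\mathbb 1[\exists z\in u(x):h(z)\ne y].$$
For a distribution $P$ on $\mathcal X\times\{0,1\}$, we write $\mathcal L_P^u(h)$ for the expected loss and set $\mathrm{opt}_P^u(\mathcal H)=\inf_{h\in\mathcal H}\mathcal L_P^u(h)$.

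Given a sample $S=((x_i,y_i))_{i\in[m]}$ and a set $A\subseteq[m]$, let $S_A$ be the subsample indexed by $A$, and let $\mathcal L_A^u(h)$ be the average loss on it. We say that $h$ *fits* a sample under $u$ if $\ell^u(h,x,y)=0$ on all its examples. A sample is *$u$-realizable* if some $h\in\mathcal H$ fits it under $u$.

**Ordered perturbation types.** The learner knows a class $\mathcal U$ and is evaluated against an unknown $u^*\in\mathcal U$.

**Definition 1.** Write $u\preceq_{\mathcal H}v$ if, for every $x$, each $h\in\mathcal H$ that is constant on $v(x)$ is constant on $u(x)$. The class $\mathcal U$ is *totally ordered* with respect to $\mathcal H$ if any two of its members are comparable.

Since $x$ lies in both $u(x)$ and $v(x)$,
$$u\preceq_{\mathcal H}v\quad\Longrightarrow\quad \ell^u(h,x,y)\le\ell^v(h,x,y)\quad\text{for all }h\in\mathcal H\text{ and all }(x,y).\tag{1}$$
We do not assume that the sets $u(x)$ are nested or that maximal elements exist, and we apply (1) only to members of $\mathcal H$.

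**Learners and their resources.** A learner may output a classifier outside $\mathcal H$.

**Definition 2.** The class $\mathcal H$ is *agnostically learnable with respect to $\mathcal U$* with sample complexity $m(\epsilon,\delta)$ if some learner has the following property. For every $u^*\in\mathcal U$ and every $P$, given at least $m(\epsilon,\delta)$ independent examples from $P$, it outputs with probability at least $1-\delta$ a classifier $f$ with $\mathcal L_P^{u^*}(f)\le\mathrm{opt}_P^{u^*}(\mathcal H)+\epsilon$. In the *realizable case* this is required only when $\mathrm{opt}_P^{u^*}(\mathcal H)=0$.

**Definition 3.** A *perfect attack oracle* receives a classifier $f:\mathcal X\to\{0,1\}$ and a point $x$. It answers "robust" if $f$ is constant on $u^*(x)$. Otherwise it returns some $z\in u^*(x)$ with $f(z)\neq f(x)$.

**Standard facts and conventions.** Let $\bar{\mathcal H}$ be the closure of $\mathcal H$ in the product space $\{0,1\}^{\mathcal X}$, which is compact by Tychonoff's theorem. The classes $\mathcal H$ and $\bar{\mathcal H}$ induce the same labelings on each finite set, so $\mathrm{VC}(\bar{\mathcal H})=d$. By Sauer's lemma [Sauer, 1972], $\bar{\mathcal H}$ induces at most $(eq/d)^d$ labelings on any list of $q\ge d$ points.

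As in Lechner et al. [2023a], learners are functions with no computational restriction, and measurability is left implicit. That is, the losses of the predictors and votes below are taken to be jointly measurable in the sample and the test example. This is automatic for countable $\mathcal X$.

## 3 Learning with a single majority vote

**Theorem 1.** *Let $\mathcal U$ be totally ordered with respect to $\mathcal H$. There is a learner such that, for all $n\ge1$, $\delta\in(0,1)$, $u^*\in\mathcal U$ and $P$ with $\mathrm{opt}_P^{u^*}(\mathcal H)=0$, its output $f$ on $S\sim P^{3n}$ satisfies*
$$\mathcal L_P^{u^*}(f)\le\frac{192\,d+6\ln(1/\delta)}{n}$$
*with probability at least $1-\delta$. In particular, the realizable sample complexity is $O((d+\log(1/\delta))/\epsilon)$.*

The order on $\mathcal U$ serves only to choose the voters.

**Lemma 1.** *For every finite sample $R$ there is $g_R\in\bar{\mathcal H}$ that fits $R$ under every $u\in\mathcal U$ for which $R$ is $u$-realizable.*

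*Proof.* By (1), the sets $V_u=\{h\in\mathcal H: h\text{ fits }R\text{ under }u\}$ form a chain. By compactness, the closures of the nonempty ones have a common point $g_R$. (If all are empty, take any $g_R\in\mathcal H$.) Fitting $R$ under $u$ means having prescribed values at certain coordinates, so it passes from $V_u$ to its closure. $\square$

**The learner.** Fix a map $R\mapsto g_R$ as in Lemma 1. Given $S$ of size $3n$, let $h_A=g_{S_A}$ for each $n$-element set $A\subseteq[3n]$. Output the majority vote $f$ of all the $h_A$, breaking ties toward $1$.

**Notation for the analysis.** From now on, $A$, $T$ and $W$ denote subsets of $[3n]$ of sizes $n$, $2n-1$ and $2n$, respectively. Expectations and probabilities subscripted by these letters, or by an index $i$, are uniform averages with $S$ held fixed. For $J\subseteq[3n]$ with $|J|\ge n$, let
$$r_J(x,y)=\max_{z\in u^*(x)}\ \mathbb P_{A\subseteq J}[h_A(z)\ne y],\qquad r=r_{[3n]}.$$
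Thus $r_J$ is the largest fraction of the voters trained inside $J$ that one perturbation can mislead. The maximum exists because the fraction takes finitely many values.

A uniform $A$ inside a uniform $T$ is uniform in $[3n]$, so
$$r(x,y)\le\mathbb E_T\,r_T(x,y).\tag{2}$$
Also, $(T,i)\mapsto(T\cup\{i\},i)$ is a bijection from pairs with $i\notin T$ to pairs $(W,i)$ with $i\in W$. Writing $W-i$ for $W\setminus\{i\}$, we therefore have, for any function $\phi$,
$$\mathbb E_T\,\mathbb E_{i\notin T}\,\phi(T,i)=\mathbb E_W\,\mathbb E_{i\in W}\,\phi(W-i,i).\tag{3}$$

**Lemma 2** (after Hanneke and Shaeiri [2026]). *Suppose that every $h_A$ fits $S_A$ under $u^*$. Then each $W$ contains at most $64d$ indices $i$ with $r_{W-i}(x_i,y_i)\ge1/4$.*

*Proof.* Let $B$ be the set of these indices, and assume $q=|B|\ge d$. For each $i\in B$, fix $z_i\in u^*(x_i)$ attaining $r_{W-i}(x_i,y_i)$. Draw $A\subseteq W$ uniformly and put
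$$M=\{i\in B:h_A(z_i)\ne y_i\}.$$
Each $i$ is outside $A$ with probability $1/2$, and given this, $A$ is uniform in $W-i$. Hence $\mathbb E|M|\ge q/8$.

Since $h_A$ fits $S_A$, the set $M$ is disjoint from $A$. So for each fixed $F\subseteq B$,
$$\mathbb P[M=F]\le\mathbb P[A\cap F=\emptyset]=\prod_{j=0}^{|F|-1}\frac{n-j}{2n-j}\le2^{-|F|}.$$
By Sauer's lemma, $M$ takes at most $(eq/d)^d$ values. Jensen's inequality now gives
$$2^{q/8}\le\mathbb E\,2^{|M|}=\sum_F2^{|F|}\,\mathbb P[M=F]\le(eq/d)^d.$$
Thus $t=q/d$ satisfies $2^{t/8}\le et$, which is false for $t\ge64$. $\square$

**Lemma 3** (Hoeffding [1963]). *Let $(X_T)$ be random variables, with arbitrary dependence, such that $\mathbb E\,e^{X_T}\le1$ for each $T$. Then $\mathbb E_TX_T\le\ln(1/\delta)$ with probability at least $1-\delta$.*

*Proof.* By convexity, $\mathbb E\exp(\mathbb E_TX_T)\le\mathbb E_T\,\mathbb E\,e^{X_T}\le1$. Apply Markov's inequality. $\square$

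*Proof of Theorem 1.* Let $b_T(x,y)=\mathbb 1[r_T(x,y)\ge1/4]$. Its true mean and its mean on the $n+1$ held-out examples are
$$\mu_T=\mathbb E_{(x,y)\sim P}\,b_T(x,y),\qquad \hat\mu_T=\mathbb E_{i\notin T}\,b_T(x_i,y_i).$$

*From the vote to the true means.* If $\ell^{u^*}(f,x,y)=1$, then $r(x,y)\ge1/2$. Since $r_T\le\frac14+\frac34b_T$, inequality (2) forces $\mathbb E_T\,b_T(x,y)\ge1/3$. Therefore
$$\mathcal L_P^{u^*}(f)\le3\,\mathbb E_T\,\mu_T.\tag{4}$$

*From true means to hold-out means.* For fixed $T$, the function $b_T$ depends only on $S_T$, and the other examples are independent of $S_T$. Hence
$$\mathbb E\big[e^{-(n+1)\hat\mu_T}\mid S_T\big]=\big(1-(1-e^{-1})\mu_T\big)^{n+1}\le e^{-(n+1)\mu_T/2}.$$
So Lemma 3 applies to $X_T=(n+1)(\mu_T/2-\hat\mu_T)$. With probability at least $1-\delta$,
$$\mathbb E_T\,\mu_T\le2\,\mathbb E_T\,\hat\mu_T+\frac{2\ln(1/\delta)}{n}.\tag{5}$$

*Bounding the hold-out means.* The probability that $S$ is not $u^*$-realizable is at most $3n\,\mathcal L_P^{u^*}(h)$ for every $h\in\mathcal H$, so it is zero. By Lemma 1, almost surely every $h_A$ fits $S_A$ under $u^*$. Then (3) and Lemma 2 give
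$$\mathbb E_T\,\hat\mu_T=\mathbb E_W\,\mathbb E_{i\in W}\,b_{W-i}(x_i,y_i)\le\frac{64d}{2n}.\tag{6}$$
Combining (4), (5) and (6) proves the theorem. $\square$

## 4 Beyond the realizable case

Without realizability, samples alone do not suffice [Lechner et al., 2023a, Observation 1], so the learner is given the oracle.

**Theorem 2.** *Let $\mathcal U$ be totally ordered with respect to $\mathcal H$. With a perfect attack oracle, $\mathcal H$ is agnostically learnable with respect to $\mathcal U$ from $m=O((d+\log(1/\delta))/\epsilon^2)$ examples and at most $m^2$ queries.*

We use the following classical facts [Hoeffding, 1963; Boucheron et al., 2005, Section 3]. Here $C$ is a universal constant and $\mathcal G$ is any class of $\{0,1\}$-valued functions of VC-dimension at most $k$, where $k\ge1$.

- **(F1)** If $Y$ is the average of $N$ independent $[0,1]$-valued variables, then $\mathbb E\,e^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2/(8N)}$ for all real $\lambda$. Consequently $\mathbb P[Y>\mathbb EY+t]\le e^{-2Nt^2}$ for $t>0$.
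- **(F2)** For any points $w_1,\dots,w_n$ and independent uniform signs $\sigma_j$, we have $\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_j\sigma_jg(w_j)\le C\sqrt{k/n}$.
- **(F3)** With probability at least $1-\delta$ over $n$ i.i.d. points, every $g\in\mathcal G$ has empirical mean within $C\sqrt{(k+\ln(1/\delta))/n}$ of its expectation.

Once more, the order is needed only to choose the voters.

**Lemma 4.** *Given $S$ of size $3n$, at most $9n^2$ queries suffice to find voters $h_A\in\bar{\mathcal H}$ for all $A$, such that $h_A$ depends only on $S_A$ and $u^*$, and $\mathcal L_A^{u^*}(h_A)\le\mathcal L_A^{u^*}(h)$ for every $h\in\mathcal H$.*

*Proof.* For $D\subseteq[3n]$, let $\mathcal U_D$ be the set of $u\in\mathcal U$ for which $S_D$ is $u$-realizable, and put $Z_D(x)=\bigcup_{u\in\mathcal U_D}u(x)$. Call $D$ *certified* if $u^*(x_i)\subseteq Z_D(x_i)$ for all $i\in D$. This property depends only on $S_D$ and $u^*$.

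If $S_D$ is $u^*$-realizable, then $D$ is certified, because $u^*\in\mathcal U_D$. If $D$ is certified, then $g_{S_D}$ fits $S_D$ under $u^*$, because by Lemma 1 it equals $y_i$ on $Z_D(x_i)$ for each $i\in D$. So we may take $h_A=g_{S_D}$ for a largest certified $D\subseteq A$, breaking ties lexicographically.

It remains to identify the certified sets. By (1), each $\mathcal U_D$ is downward closed in a totally ordered class, so any two of them are nested. For fixed $i$, the sets $Z_D(x_i)$ with $D\ni i$ therefore form a chain of at most $2^{3n-1}$ sets. An empty member does not contain $u^*(x_i)$. A nonempty member $Z$ contains $x_i$, so it contains $u^*(x_i)$ exactly when the oracle answers "robust" on $(\mathbb 1_Z,x_i)$. Binary search settles all these containments with at most $3n$ queries. We do this for each of the $3n$ indices. $\square$

*Proof of Theorem 2.* Draw $m=4n$ examples and apply Lemma 4 to the first $3n$. For $j\in[n]$, define
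$$f_j(z)=\mathbb 1[\mathbb E_A\,h_A(z)\ge j/n].$$
Output the $f_j$ with the least adversarial loss on the last $n$ examples. One query determines the loss of one classifier on one example, so the total number of queries is at most $10n^2\le m^2$.

Define $r_J$ as before, using the new voters. Statements (2) and (3) still hold. Put $\eta=\sqrt{(d+\ln(1/\delta))/n}$, and fix $h^*\in\mathcal H$ with $\mathcal L_P^{u^*}(h^*)\le\mathrm{opt}_P^{u^*}(\mathcal H)+\eta$. We repeat the three steps of the previous proof, with $\mu_T$ and $\hat\mu_T$ now the true and hold-out means of $r_T$ itself.

*From the vote to the true means.* The classifier $f_j$ incurs loss on $(x,0)$ exactly when $j/n\le r(x,0)$, and on $(x,1)$ exactly when $j/n>1-r(x,1)$. Thus at most $n\,r(x,y)+1$ of the $f_j$ incur loss on $(x,y)$. Averaging over $j$ and using (2), we get
$$\min_j\mathcal L_P^{u^*}(f_j)\le\mathbb E_T\,\mu_T+1/n.$$
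For each label, the loss sets of the $f_j$ are nested, so they cannot shatter two examples with that label. Their VC-dimension is therefore at most $2$. Apply (F3) to the last $n$ examples, conditionally on the others. With probability at least $1-\delta/3$, the output $f$ satisfies
$$\mathcal L_P^{u^*}(f)\le\mathbb E_T\,\mu_T+O(\eta).\tag{7}$$

*From true means to hold-out means.* By (F1), conditionally on $S_T$, Lemma 3 applies to $X_T=\lambda(\mu_T-\hat\mu_T)-\lambda^2/(8n)$. Take $\lambda=\sqrt{8n\ln(3/\delta)}$. With probability at least $1-\delta/3$,
$$\mathbb E_T\,\mu_T\le\mathbb E_T\,\hat\mu_T+\sqrt{\ln(3/\delta)/(2n)}.\tag{8}$$

*Bounding the hold-out means.* Fix $W$. For each $i\in W$, choose $z_i\in u^*(x_i)$ attaining $r_{W-i}(x_i,y_i)$, and put $e_i(h)=\mathbb 1[h(z_i)\ne y_i]$. The functions $i\mapsto e_i(h)$ with $h\in\bar{\mathcal H}$ form a class of VC-dimension at most $d$. A uniform $A\subseteq W$ omits each $i$ with probability $1/2$, so
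$$
\begin{aligned}
\mathbb E_{i\in W}\,r_{W-i}(x_i,y_i)
&=\mathbb E_{A\subseteq W}\,\frac1n\sum_{i\in W\setminus A}e_i(h_A)\\
&\le\mathbb E_{A\subseteq W}\,\frac1n\sum_{i\in A}e_i(h_A)
+\mathbb E_{A\subseteq W}\sup_{h\in\bar{\mathcal H}}\frac1n\Big(\sum_{i\in W\setminus A}e_i(h)-\sum_{i\in A}e_i(h)\Big).
\end{aligned}
$$
For the first term, Lemma 4 gives $\frac1n\sum_{i\in A}e_i(h_A)\le\mathcal L_A^{u^*}(h_A)\le\mathcal L_A^{u^*}(h^*)$.

For the second term, generate $A$ by splitting $W$ into random ordered pairs $(s_j,t_j)$ and choosing one member of each pair according to a fair sign $\sigma_j$. The difference of sums becomes $\sum_j\sigma_j(e_{s_j}(h)-e_{t_j}(h))$. Two applications of (F2) bound the term by $2C\sqrt{d/n}$.

Now average over $W$, use (3), and apply (F1) to the losses of $h^*$. With probability at least $1-\delta/3$,
$$\mathbb E_T\,\hat\mu_T\le\mathcal L_{[3n]}^{u^*}(h^*)+2C\sqrt{d/n}\le\mathrm{opt}_P^{u^*}(\mathcal H)+O(\eta).\tag{9}$$

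By (7), (8) and (9), the excess loss is $O(\eta)$ with probability at least $1-\delta$. Choosing $n$ to be a sufficiently large constant multiple of $(d+\ln(1/\delta))/\epsilon^2$ completes the proof. $\square$

## 5 Conclusion

The proofs separate the two difficulties of the problem. The total order supplies voters that are robust on their own subsamples. Generalization of their vote then follows from a leave-one-out count and an averaged hold-out estimate, neither of which involves $\mathcal U$. When $\mathcal U$ contains only the map $x\mapsto\{x\}$, the problem is ordinary PAC learning. The classical lower bounds therefore show that both rates are optimal in the worst case over $\mathcal U$, and Section 3 also gives a short proof of the optimal PAC bound of Hanneke [2016].

We have aimed only at a simple proof. Our vote has exponentially many members, whereas Montasser [2026] also controls the number of voters. We have also not pursued the first-order agnostic bound that Hanneke and Shaeiri [2026] prove for a known perturbation type.
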